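# Global Orientation Estimation under White Measurement Noise: An Error Formula Uniform in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the long-run accuracy of the orientation estimator of Lee and Ahn, which applies the Gram–Schmidt process to $n-1$ auxiliary vectors driven by a consensus law. The graph is a fixed rooted digraph, and the measured relative orientations carry isotropic white noise that is independent across directed edges. We prove that the time-averaged mean-square disagreement of two estimated frames equals $n(n-1)/2$ times the corresponding variance of a scalar linear consensus system, up to a remainder $C\eta^{1+\alpha}$. Here $\eta$ is an explicit noise index of the scalar system, and $C,\alpha>0$ depend only on $n$. The formula is informative for small $\eta$, and it holds from every initial state at which the estimates are defined. For unit-weight undirected graphs of bounded degree with a common noise level, the error vanishes with the noise, uniformly over a family of graphs, if and only if the effective resistances are bounded. Periodic 3-D grids have this property, and planar ones do not.

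## I. Introduction

Displacement-based formation control requires the agents to agree on a frame. Lee and Ahn [1] obtain one from relative orientation measurements. Each agent runs a linear consensus law on $n-1$ auxiliary vectors in $\mathbb R^n$ and orthonormalizes them. Auxiliary variables of this kind appear earlier in [2]. For the closely related QR-based controller, [3] proves that the vectors stay independent for almost all initial states. These convergence results assume exact measurements.

We ask how accurate the Gram–Schmidt frames are when the estimator runs indefinitely on noisy measurements in a large network. The noise multiplies the auxiliary vectors. Unlike the relative-state-dependent noise of [4], it does not vanish at consensus. Nothing holds the lengths of the vectors, or the angles between them, near fixed values. Hence there is no operating point at which to linearize, and the Gram–Schmidt process amplifies errors whenever the vectors become nearly dependent.

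For linear systems with additive noise, the dependence of the error on $\mathcal H_2$ norms, effective resistances and lattice dimension is well understood [5]–[7]. For rotations, the closest results concern other problems. With a single set of noisy measurements, [8] gives guarantees in terms of the spectral gap, and [9], [10] obtain size-independent order on lattices of dimension at least three. Noisy gradient flows lead to Gibbs measures, for which the classical proof of non-abelian long-range order relies on reflection symmetries of the lattice [11]. Without noise, such alignment laws can have attractors other than consensus [12], [13]. We know of no earlier steady-state error formula on $\mathrm{SO}(n)$ with a remainder that is uniform over general graphs.

The contributions are as follows. First, we show that for a small noise index $\eta$, the agents' deviations exceed the scale of the averaged auxiliary vectors during a fraction $O(\eta^{1+\alpha})$ of the time at most. The proof uses the direction that $n-1$ vectors leave free in $\mathbb R^n$. Second, we deduce the error formula for fixed rooted digraphs under independent isotropic white noise. Third, we characterize the families of bounded-degree, unit-weight undirected graphs on which a small common noise level gives a uniformly small error.

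Two tools are borrowed. Applying Itô's formula to logarithms of lengths and volumes is standard in the theory of Lyapunov exponents [14], [15]. The second-moment estimate in Lemma 4.1 follows the weak-disorder argument for directed polymers [16]. The new step is a Lyapunov function that compares three volumes and gives control over an infinite horizon.

Section II describes the model. Section III analyzes the auxiliary variables, and Section IV proves the error formula. Section V treats undirected and 3-D networks, and Section VI concludes.

## II. Preliminaries

Throughout, $n,N\ge2$. The Euclidean and Frobenius norms are written $|\cdot|$. Inequalities between symmetric matrices are in the semidefinite order, and those between row vectors are entrywise. The letter $C$ without a subscript denotes a constant that depends only on $n$ and may change from line to line. For a nonnegative process $f$, let

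$$\langle f\rangle:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E f(t)\,dt .$$

### A. Consensus Property

Let $a_{ij}>0$ if agent $i$ uses the data of agent $j\ne i$, and $a_{ij}=0$ otherwise. Let $L$ be the Laplacian matrix. A *root* is an agent whose information reaches every agent, and we assume that one exists. Roots use only the data of other roots. The stochastic matrix $P(s)=e^{-Ls}$ converges exponentially to $\mathbf 1\pi$, where the probability row vector $\pi$ is positive exactly on the roots. Put $g(s)=P(s)-\mathbf 1\pi$, with rows $g_i(s)$.

Each edge has a noise level $\sigma_{ij}>0$. Set $\nu_{ij}=a_{ij}^2\sigma_{ij}^2$ on edges and $\nu_{ij}=0$ elsewhere. The reference system is

$$dx_i=\sum_j a_{ij}(x_j-x_i)\,dt+\sum_j\sqrt{\nu_{ij}}\,db_{ij},$$

with independent scalar Brownian motions $b_{ij}$. The steady-state variance of $x_i-x_j$ is

$$v_{ij}=\int_0^\infty\sum_{l,m}\big(g_{il}(s)-g_{jl}(s)\big)^2\nu_{lm}\,ds. \tag{1}$$

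Define a matrix $K$ and a row vector $w$ by

$$K_{ij}=\int_0^\infty\sum_l g_{il}(s)^2\nu_{lj}\,ds,\qquad w_j=\sum_l\pi_l^2\nu_{lj}.$$

We use four parameters:

- $v=\max_i\sum_jK_{ij}$ is the largest steady-state variance of $x_i-\pi x$.
- $\beta=\|w\|_1$ is the rate at which the variance of $\pi x$ grows.
- $\tau=\max_i\int_0^\infty\|g_i(s)\|_1^2\,ds$ is a mixing time.
- $\gamma$ is the least nonnegative number such that $wK\le\gamma w$.

If there is one root, then $w=0$ and $\beta=\gamma=0$. Otherwise $w$ is positive exactly on the roots and $wK$ vanishes elsewhere, so $\gamma$ is finite. The *noise index* is

$$\eta:=v+\beta\tau+\gamma . \tag{2}$$

Note that $v_{ij}\le4v\le4\eta$.

### B. Orientation Estimation with Noisy Measurements

Let $C_i\in\mathrm{SO}(n)$ be the constant orientation of agent $i$, and let $C_{ij}=C_iC_j^\top$. The law of [1] is

$$\dot z_{i,k}=\sum_ja_{ij}(C_{ij}z_{j,k}-z_{i,k}),\qquad k=1,\dots,n-1.$$

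We replace $C_{ij}\,dt$ by $(I\,dt+\sigma_{ij}\,dW_{ij})C_{ij}$. The $W_{ij}$ are independent copies of a centered $n\times n$ matrix Brownian motion $W$ with the isotropic covariance

$$\mathbb E\,W_{pr}(1)W_{p'r'}(1)=\delta_{pp'}\delta_{rr'}+c_1\delta_{pr'}\delta_{rp'}+c_2\delta_{pr}\delta_{p'r'},\qquad |c_1+c_2|\le1 .$$

For $(c_1,c_2)=(-1,0)$, $W$ is skew-symmetric and the error is an infinitesimal rotation. For $(c_1,c_2)=(0,0)$, the entries of the measured matrix have independent errors.

The law of $W$ is invariant under orthogonal conjugation, and its entries below the diagonal are independent standard Brownian motions. The vector $W(1)y$ has covariance $|y|^2I+(c_1+c_2)yy^\top$. Hence, with $\kappa=n+c_1+c_2$, every orthogonal projection $\Pi$ of rank two satisfies

$$\mathbb E\,W(1)^\top W(1)=\kappa I,\qquad \mathbb E|\Pi W(1)y|^2\ge|y|^2 . \tag{3}$$

In the common frame, the matrices $Z_i=C_i^\top[z_{i,1},\dots,z_{i,n-1}]$ obey the Itô equation

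$$dZ_i=\sum_ja_{ij}(Z_j-Z_i)\,dt+\sum_j\sqrt{\nu_{ij}}\,dW_{ij}\,Z_j , \tag{4}$$

where $C_i^\top W_{ij}C_i$ has been renamed $W_{ij}$.

Let $I_0$ consist of the first $n-1$ columns of $I$. A full-rank $n\times(n-1)$ matrix factors uniquely as $Z=BI_0U$, where $B\in\mathrm{SO}(n)$ and $U$ is upper triangular with positive diagonal. Write $B=\mathrm{GS}(Z)$. The estimate of [1] is $\hat C_i=C_iB_i$ with $B_i=\mathrm{GS}(Z_i)$. At rank-deficient matrices, any measurable choice of a rotation is allowed.

For an $n\times(n-1)$ matrix $u$, let $\ell(u)$ be the $n\times n$ skew-symmetric matrix with the same entries as $u$ below the diagonal.

**Lemma 2.1.** *For all $u$ and $u'$,*

$$|\mathrm{GS}(I_0+u)-I-\ell(u')|\le C\big(|u-u'|+|u'|^2\big).$$

*Proof:* Differentiating $Z=BI_0U$ at $I_0$ shows that the derivative of GS there is $\ell$. Since GS is bounded, and smooth near $I_0$,

$$|\mathrm{GS}(I_0+u)-I-\ell(u)|\le C\min(|u|,|u|^2).$$

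Either $|u|\le2|u'|$ or $|u|\le2|u-u'|$, and the claim follows in both cases. ∎

### C. Problem Statement

The estimates are consistent when all $B_i$ coincide. We measure disagreement by

$$\Delta_{ij}(t)=\tfrac12|B_i(t)-B_j(t)|^2 .$$

For $n=3$, this equals $2-2\cos\varphi$, where $\varphi$ is the angle between the two estimated common frames.

A deterministic initial state is *admissible* if the auxiliary vectors of at least one root are linearly independent. This includes states with $\sum_i\pi_iZ_i(0)=0$, which the noiseless analysis must exclude.

**Problem 2.1.** *For an admissible initial state of (4), determine $\langle\Delta_{ij}\rangle$ to first order in the noise, with a remainder that has no explicit dependence on $N$.*

## III. Non-Degeneracy of the Auxiliary Variables

In this section, the initial state is admissible and $\eta\le\eta_0$, where $\eta_0>0$ is sufficiently small and depends only on $n$.

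### A. Dynamics of Gram Matrices

Put $X=\sum_i\pi_iZ_i$, $Y_i=Z_i-X$ and $H=X^\top X$. For a row vector $\mu\ge0$, define

$$S(\mu)=\sum_j\mu_jZ_j^\top Z_j,\qquad D(\mu)=\sum_j\mu_jY_j^\top Y_j,$$

$$Q(\mu)=\sum_i\mu_i\int_0^\infty\Big(\sum_lg_{il}(s)Z_l\Big)^{\!\top}\Big(\sum_lg_{il}(s)Z_l\Big)ds .$$

Let $K'_{il}=\int_0^\infty\|g_i(s)\|_1|g_{il}(s)|\,ds$. The row sums of $K'$ are at most $\tau$. Since $g(s)\mathbf 1=0$, the Cauchy–Schwarz inequality gives

$$S(\mu)\le2D(\mu)+2\|\mu\|_1H,\qquad D(\mu)\le2S(\mu)+2\|\mu\|_1H,\qquad Q(\mu)\le D(\mu K'). \tag{5}$$

Call $G=\sum_{l,m}A_{lm}Z_l^\top Z_m$ a *Gram process* if $A$ is a constant positive semidefinite matrix. Then $G=\Xi^\top\Xi$, where the blocks of $\Xi$ are fixed linear combinations of the $Z_l$. Let $d\Xi$ denote the martingale part of the differential of $\Xi$, and put

$$V_G\,dt=d\Xi^\top d\Xi,\qquad dm_G=\Xi^\top d\Xi+d\Xi^\top\Xi .$$

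Products of differentials denote quadratic covariations, and $\mathcal L$ denotes the drift of a process. The matrices $H$ and $Q(\mu)$ are Gram processes, and (3) and (4) yield

$$\mathcal LH=V_H=\kappa S(w),\qquad V_{Q(\mu)}=\kappa S(\mu K),\qquad \mathcal LQ(\mu)=-D(\mu)+\kappa S(\mu K). \tag{6}$$

To see the last identity, note that $-g(s)L=g'(s)$. The consensus drift therefore differentiates the integrand of $Q(\mu)$ in $s$, leaving the boundary term $-D(\mu)$.

If $G>0$, Itô's formula gives

$$\mathcal L\log\det G=\operatorname{tr}(G^{-1}\mathcal LG)-\frac{|G^{-1/2}\,dm_G\,G^{-1/2}|^2}{2\,dt}. \tag{7}$$

Fix a strictly positive probability row vector $\mu^0$. Set $q=\kappa+1$ and $M=4q+1$, and define $\mu$ by

$$\mu=2Mw+\frac{\mu^0}{\tau}+\mu\Big(2qK+\frac{K'}{4\tau}\Big). \tag{8}$$

For small $\eta_0$, the matrix in parentheses has row sums at most $1/2$. The Neumann series thus gives a strictly positive solution with $\mu\ge2Mw$ and $\|\mu\|_1\le4/\tau$. We compare the three matrices

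$$G_1=H+MQ(w),\qquad G_2=H+M^2Q(w),\qquad G_3=H+Q(\mu),$$

and write $f_r=\log\det G_r$.

These logarithms are finite at all times. Indeed, the root blocks obey a closed linear stochastic equation, whose fundamental matrix is invertible. Their stack therefore keeps rank $n-1$. The coefficient matrices of $G_1$ and $G_2$ are supported on the roots and are positive definite there, as is seen by evaluating the integrand of $Q(w)$ at $s=0$. Likewise, the coefficient matrix of $G_3$ is positive definite.

The same facts show that each $f_r$ has a drift and a quadratic variation rate bounded by a constant depending on the graph. Hence all local martingales used below are martingales.

### B. Analysis of the Stability

Define the nonnegative quantities

$$e=\operatorname{tr}\big(G_1^{-1}S(w)\big),\qquad e'=\operatorname{tr}\big(G_3^{-1}S(\mu K)\big),\qquad \xi=\operatorname{tr}\Big(G_3^{-1}\big[D(\mu^0)+\tfrac14Q(\mu)\big]\Big).$$

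The next lemma is where the number of auxiliary vectors enters.

**Lemma 3.1.** *The following inequalities hold:*

$$-\mathcal Lf_1\le3Me+C\beta,\qquad \mathcal L(f_2-f_1)\le-\tfrac12e+C\beta,\qquad \tau\mathcal Lf_3\le-\xi-\tau e'+C\eta .$$

*Proof:* Fix a state. Multiplying all $Z_i$ on the right by one invertible matrix changes none of the quantities in the statement. We may therefore assume that $G_1=I$ and $H=\operatorname{diag}(h_1,\dots,h_{n-1})$, with $0\le h_k\le1$. Let $S_k$ and $D_k$ be the diagonal entries of $S(w)$ and $D(w)$. Then $e=\sum_kS_k$.

Choose an orthonormal basis $o_1,\dots,o_n$ such that the $k$-th column of $X$ is $X_k=\sqrt{h_k}\,o_k$. Since no column uses $o_n$, for every $k\le n-1$ we have

$$I-XX^\top\ge(1-h_k)(o_ko_k^\top+o_no_n^\top).$$

We also have $dX=\sum_{l,j}\pi_l\sqrt{\nu_{lj}}\,dW_{lj}Z_j$. The rank-two bound in (3) therefore gives

$$dX_k^\top(I-XX^\top)\,dX_k\ge(1-h_k)S_k\,dt.$$

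Moreover,

$$\operatorname{tr}\big((dX\,X^\top)^2\big)\le|dX\,X^\top|^2=\kappa\sum_kh_kS_k\,dt.$$

Expanding $|dm_H|^2$ and using these two bounds, we obtain

$$\operatorname{tr}V_H-\frac{|dm_H|^2}{2\,dt}
=\frac{\operatorname{tr}\big(dX^\top(I-XX^\top)dX\big)-\operatorname{tr}\big((dX\,X^\top)^2\big)}{dt}
\ge\sum_k(1-qh_k)S_k. \tag{9}$$

A Gram process with $G\le I$ satisfies $|dm_G|^2\le4\operatorname{tr}V_G\,dt$. Since $wK\le\gamma w$,

$$|dm_H|^2\le4\kappa e\,dt,\qquad |dm_{MQ(w)}|^2\le4\kappa M\gamma e\,dt .$$

Adding $dm_{MQ(w)}$ to $dm_H$ thus increases the subtracted term of (7) by at most $(4\kappa\sqrt{M\gamma}+2\kappa M\gamma)e$. This is at most $e/4$ for small $\eta_0$. From (6), (7) and (9),

$$\mathcal Lf_1\ge\sum_k\Big[\big(\tfrac34-qh_k\big)S_k-MD_k\Big]. \tag{10}$$

Since $D_k\le2S_k+2\beta$, the first inequality follows.

Next, $G_2=\operatorname{diag}(\lambda_k)$ with $\lambda_k=h_k+M(1-h_k)$. Drop the last term of (7) and use $\kappa M^2\gamma\le1$. This gives

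$$\mathcal Lf_2\le\sum_k\frac{qS_k-M^2D_k}{\lambda_k}. \tag{11}$$

By convexity, $1/\lambda_k\le h_k+1/M$. Also,

$$\frac{M^2}{\lambda_k}-M=\frac{M(M-1)h_k}{\lambda_k}\ge4qh_k.$$

Subtracting (11) from (10) and using $D_k\ge S_k/2-\beta$, we find

$$\mathcal L(f_1-f_2)\ge\sum_k\Big[\big(\tfrac12-2qh_k\big)S_k+4qh_kD_k\Big]\ge\tfrac12e-C\beta .$$

This is the second inequality.

Finally, (5), (6) and (8) give

$$\begin{aligned}
\mathcal LG_3+S(\mu K)&\le-D(\mu)+qS(w+\mu K)\\
&\le-D(\mu-2qw-2q\mu K)+2q(\beta+v\|\mu\|_1)H\\
&\le\tau^{-1}\Big[-D(\mu^0)-\tfrac14Q(\mu)+C\eta H\Big].
\end{aligned}$$

The third inequality follows from (7) and $H\le G_3$. ∎

Now define the Lyapunov function, its dissipation, and a measure of degeneracy:

$$\Psi=(f_3-f_1)+8M(f_2-f_1),\qquad \mathcal D=\xi+\tau e+\tau e',\qquad b=\operatorname{tr}\big(G_3^{-1}Q(\mu)\big).$$

Since $G_2,G_3\ge G_1$, we have $\Psi\ge0$.

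**Lemma 3.2.** *There is $\Lambda\ge4$, depending only on $n$, such that*

$$\tau\mathcal L\Psi\le-\mathcal D+C\eta,\qquad \tau\,\frac{(d\Psi)^2}{dt}\le\Lambda\Psi\mathcal D,\qquad b\le2\Psi,\qquad \min(1,\Psi)\le C\mathcal D .$$

*Proof:* The first inequality follows from Lemma 3.1 and $\beta\tau\le\eta$.

For the second, let $r\in\{2,3\}$. The difference $F=G_r-G_1$ is a Gram process, and the martingale part of $d(f_r-f_1)$ is

$$\operatorname{tr}(G_r^{-1}dm_F)-\operatorname{tr}\big((G_1^{-1}-G_r^{-1})\,dm_{G_1}\big).$$

For any $A\ge0$ and any Gram process $G$, the Cauchy–Schwarz inequality gives

$$\big(\operatorname{tr}(A\,dm_G)\big)^2\le4\operatorname{tr}(AG)\operatorname{tr}(AV_G)\,dt.$$

In addition, $x\le-\log(1-x)$ implies

$$\operatorname{tr}\big((G_1^{-1}-G_r^{-1})G_1\big)=\operatorname{tr}(G_r^{-1}F)\le f_r-f_1. \tag{12}$$

The quadratic variation rate of $f_r-f_1$ is therefore at most

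$$8(f_r-f_1)\big[\operatorname{tr}(G_r^{-1}V_F)+\operatorname{tr}(G_1^{-1}V_{G_1})\big].$$

By (6), $V_{G_1}\le CS(w)$. Also, $V_F\le CS(w)$ for $r=2$ and $V_F\le\kappa S(\mu K)$ for $r=3$. The bracket is thus at most $C(e+e')$, which proves the second inequality.

Since $\mu\ge2Mw$, we have $G_3-G_1\ge Q(\mu)/2$. The third inequality then follows from (12).

For the fourth, note that $b\le4\mathcal D$, so it suffices to consider $b\le1/2$. In that case $G_3\le2H$, and hence

$$f_3-f_1\le\operatorname{tr}\big(H^{-1}Q(\mu)\big)\le2b,\qquad f_2-f_1\le M^2\operatorname{tr}\big(H^{-1}Q(w)\big)\le Mb .$$

Thus $\Psi\le Cb\le C\mathcal D$. ∎

From now on, let $\alpha=1/\Lambda\le1/4$.

**Theorem 3.1.** *Suppose that the initial state is admissible and $\eta\le\eta_0$. For each strictly positive probability vector $\mu^0$, there are events $\mathcal A_t$, determined by the state at time $t$, on which $H(t)$ is nonsingular and for which*

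$$\langle1-\mathbb 1_{\mathcal A}\rangle\le C\eta^{1+\alpha},\qquad \big\langle\mathbb 1_{\mathcal A}\operatorname{tr}\big(H^{-1}D(\mu^0)\big)\big\rangle\le C\eta . \tag{13}$$

*Proof:* Let $\phi=(\Psi+\eta)^{1+\alpha}$. Itô's formula and Lemma 3.2 give

$$\tau\mathcal L\phi\le(1+\alpha)(\Psi+\eta)^\alpha\big(C'\eta-\tfrac12\mathcal D\big),$$

where $C'$ depends only on $n$. If $\mathcal D\ge4C'\eta$, the last factor is at most $-\mathcal D/4$. Otherwise, the fourth inequality of Lemma 3.2 gives $\Psi\le C\eta$, because $\eta_0$ is small. In both cases,

$$\tau\mathcal L\phi\le-\tfrac14(\Psi+\eta)^\alpha\mathcal D+C\eta^{1+\alpha}.$$

Take expectations, integrate in time and use $\phi\ge0$. This yields

$$\big\langle(\Psi+\eta)^\alpha\mathcal D\big\rangle\le C\eta^{1+\alpha},$$

and in particular $\langle\mathcal D\rangle\le C\eta$.

Set $\mathcal A_t=\{b(t)\le1/2\}$. Outside this event, $\Psi\ge1/4$ and $\mathcal D\ge1/8$, which proves the first bound. On it, $G_3\le2H$, so $H>0$ and $\operatorname{tr}(H^{-1}D(\mu^0))\le2\mathcal D$. This proves the second bound. ∎

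## IV. Steady-State Error of the Estimated Orientations

We now linearize over a window of finite length, around the value of $X$ at the start of the window. Suppose that $\eta\le\eta_0$, and put

$$T_0=4\tau\lceil\log_2(1/\eta)\rceil,\qquad\theta=\eta\log(1/\eta).$$

The norm $\|g_i(s)\|_1$ is nonincreasing, so $\|g_i(4\tau)\|_1\le1/2$. Since $g(s+s')=g(s)g(s')$ and $P_{il}=g_{il}+\pi_l$, it follows that

$$\|g_i(T_0)\|_1\le\eta,\qquad \int_0^{T_0}\sum_{l,m}P_{il}(s)^2\nu_{lm}\,ds\le2v+2\beta T_0\le C\theta . \tag{14}$$

Fix $t$, and let $\mathbb E_t$ denote expectation given the past up to time $t$. On the event $H(t)>0$, factor $X(t)=\Theta I_0U$ and set

$$u_l(s)=\Theta^\top Z_l(t+s)U^{-1}-I_0,\qquad \tilde W_{lm}(s)=\Theta^\top\big(W_{lm}(t+s)-W_{lm}(t)\big)\Theta .$$

Conditionally on the past, the $\tilde W_{lm}$ have the same joint law as the $W_{lm}$. Moreover,

$$\sum_l\pi_lu_l(0)=0,\qquad y_l:=|u_l(0)|^2=\operatorname{tr}(H^{-1}Y_l^\top Y_l)(t).$$

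Variation of constants in (4) gives

$$u_i(s)=\sum_lg_{il}(s)u_l(0)+\Gamma_i(s)+\rho_i(s), \tag{15}$$

where

$$\Gamma_i(s)=\int_0^s\sum_{l,m}P_{il}(s-r)\sqrt{\nu_{lm}}\,d\tilde W_{lm}(r)\,I_0,$$

and $\rho_i$ is the same integral with $u_m(r)$ in place of $I_0$. The field $\Gamma$ is conditionally Gaussian, with a law that does not depend on the past.

**Lemma 4.1.** *Suppose that $\eta\le\eta_0$. For each pair $i,j$, there is a strictly positive probability vector $\mu^0$, independent of the time and the state, such that on the event $H(t)>0$,*

$$\mathbb E_t|u_p(T_0)-\Gamma_p(T_0)|^2\le C\theta\Big(\theta+\operatorname{tr}\big(H^{-1}D(\mu^0)\big)(t)\Big),\qquad p\in\{i,j\}.$$

*Proof:* On bounded functions of $(p,s)\in\{1,\dots,N\}\times[0,T_0]$, define the positive operator

$$(\mathcal Kh)_p(s)=\kappa\int_0^s\sum_{l,m}P_{pl}(s-r)^2\nu_{lm}h_m(r)\,dr .$$

By (14), its norm is at most $C\theta$, which is at most $1/6$ for small $\eta_0$.

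Let $h_p(s)=\mathbb E_t|u_p(s)|^2$, which is bounded because (4) is linear. The Itô isometry gives $\mathbb E_t|\rho_p|^2=(\mathcal Kh)_p$ and $\mathbb E_t|\Gamma_p|^2\le C\theta$. The first term on the right of (15) equals $\sum_lP_{pl}(s)u_l(0)$, so its squared norm is at most $(P(s)y)_p$. Hence $h\le3Py+C\theta+3\mathcal Kh$, and iteration gives

$$\mathcal Kh\le\sum_{r\ge1}(3\mathcal K)^r(Py+C\theta).$$

At $(p,T_0)$, the right side is at most $C\theta^2$ plus a linear form in $y$. The coefficients of this form are deterministic and nonnegative, and their sum is at most $C\theta$. Similarly,

$$\Big|\sum_lg_{pl}(T_0)u_l(0)\Big|^2\le\eta\sum_l|g_{pl}(T_0)|\,y_l ,$$

which is a linear form whose coefficients sum to at most $\eta^2$.

Add these forms for $p=i$ and $p=j$, and increase every coefficient by $\theta/N$. Normalizing the coefficients gives $\mu^0$. ∎

The following result solves Problem 2.1.

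**Theorem 4.1.** *There are constants $C,\alpha>0$, depending only on $n$, with the following property. For every fixed rooted digraph, all weights and noise levels in the model (4), every admissible initial state, and all $i,j$,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\Big|\,\mathbb E\Delta_{ij}(t)-\frac{n(n-1)}2\,v_{ij}\Big|\,dt\le C\eta^{1+\alpha}, \tag{16}$$

*where $v_{ij}$ and $\eta$ are given by (1) and (2). In particular, $\langle\Delta_{ij}\rangle\le C\eta$.*

*Proof:* If $\eta>\eta_0$, both claims follow from $\Delta_{ij}\le2n$ and $v_{ij}\le4\eta$. Suppose that $\eta\le\eta_0$. Take $\mu^0$ from Lemma 4.1 and the corresponding events $\mathcal A_t$ from Theorem 3.1.

Right multiplication by $U^{-1}$ does not change the Gram–Schmidt frame. On $\mathcal A_t$, we therefore have $\Theta^\top B_p(t+T_0)=\mathrm{GS}(I_0+u_p(T_0))$. Write

$$\Theta^\top(B_i-B_j)(t+T_0)=\Omega_t+\varepsilon_t,\qquad \Omega_t=\ell\big(\Gamma_i(T_0)-\Gamma_j(T_0)\big).$$

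Since $\Gamma$ is Gaussian, $\mathbb E_t|\Gamma_p(T_0)|^4\le C\theta^2$. Lemma 2.1, Lemma 4.1 and (13) then give

$$\big\langle\mathbb 1_{\mathcal A}|\varepsilon|^2\big\rangle\le C\theta^2. \tag{17}$$

The $n(n-1)/2$ entries of $\Omega_t$ below the diagonal are conditionally independent centered Gaussian variables. Their common variance $v'_{ij}$ is the integral (1) restricted to $[0,T_0]$. By $g(T_0+s)=g(T_0)g(s)$ and Minkowski's inequality,

$$0\le v_{ij}-v'_{ij}\le\|g_i(T_0)-g_j(T_0)\|_1^2\,v\le4\eta^3 .$$

Also, $\frac12\mathbb E_t|\Omega_t|^2=\frac{n(n-1)}2v'_{ij}\le C\eta$.

Expand $|\Omega_t+\varepsilon_t|^2$ on $\mathcal A_t$, and use $\Delta_{ij}\le2n$ on its complement. With $r_t=\mathbb E[\mathbb 1_{\mathcal A_t}|\varepsilon_t|^2]$, we obtain

$$\Big|\mathbb E\Delta_{ij}(t+T_0)-\frac{n(n-1)}2v_{ij}\Big|\le C\Big(\mathbb P(\mathcal A_t^c)+\sqrt{\eta r_t}+r_t+\eta^3\Big).$$

Average over $t$ and apply (13), (17) and Jensen's inequality. The left side of (16) is at most

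$$C\big(\eta^{1+\alpha}+\sqrt\eta\,\theta+\theta^2\big).$$

Since $\alpha\le1/4$, this is at most $C\eta^{1+\alpha}$. ∎

If there is a single root, then $\eta=v$. In a leader–follower network, the remainder is therefore controlled by the largest variance of the scalar system alone.

## V. Undirected Networks and Grids in 3-D Space

Consider a connected undirected graph with unit weights and $\sigma_{ij}=\sigma$. The two endpoints of an edge still make independent measurements. Let the degrees satisfy $d_{\min}\le d_l\le d_{\max}$. Let $R_{ij}$ be the effective resistance between $i$ and $j$, and put $R=\max_{i,j}R_{ij}$.

Here $g(s)$ is symmetric and $\int_0^\infty g(s)^2ds=\frac12L^+$, where $L^+$ is the pseudoinverse of $L$. By convexity, $L^+_{ii}\le\frac1N\sum_jR_{ij}\le R$. Consequently,

$$v\le\tfrac12\sigma^2d_{\max}R,\qquad\beta\le\frac{\sigma^2d_{\max}}N,\qquad\tau\le\tfrac12NR .$$

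Since $w_j=\sigma^2d_j/N^2$, we also have

$$(wK)_j\le\frac{\sigma^2d_{\max}}{N^2}\cdot\frac R2\cdot\sigma^2d_j=\tfrac12\sigma^2d_{\max}R\,w_j .$$

Together with (1), these bounds give

$$\eta\le\tfrac32\sigma^2d_{\max}R,\qquad \tfrac12\sigma^2d_{\min}R_{ij}\le v_{ij}\le\tfrac12\sigma^2d_{\max}R_{ij}. \tag{18}$$

**Corollary 5.1.** *Consider a family of connected unit-weight undirected graphs with uniformly bounded degrees, a common noise level $\sigma$, and admissible initial states. Then*

$$\lim_{\sigma\to0}\ \sup_{\text{graphs}}\ \max_{i,j}\ \langle\Delta_{ij}\rangle=0$$

*if and only if $R$ is bounded over the family. In that case the supremum is $O(\sigma^2)$.*

*Proof:* If $R$ is bounded, apply Theorem 4.1 and (18).

Otherwise, take graphs with $R\to\infty$ and set $\sigma^2=c/R$. Let $\bar d$ bound the degrees. For a pair with $R_{ij}=R$, (16) and (18) give

$$\langle\Delta_{ij}\rangle\ge\frac c2-C(\bar d\,c)^{1+\alpha}.$$

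For a sufficiently small fixed $c>0$, this is at least $c/4$, although $\sigma\to0$. ∎

On the periodic grid $(\mathbb Z/m\mathbb Z)^d$, the resistance $R$ is bounded in $m$ for $d=3$ and is of order $\log m$ for $d=2$ [17, Ch. 10]. Planar grids thus fail the condition of Corollary 5.1. In three dimensions the degree is six, so (18) gives $v_{ij}=3\sigma^2R_{ij}$, and Theorem 4.1 takes the following form.

**Corollary 5.2.** *Let $n=3$, and let the graph be the unit-weight periodic 3-D grid of side $m\ge3$ with a common noise level $\sigma$. From every admissible initial state, the angle $\varphi_{ij}$ between the estimated common frames of agents $i$ and $j$ satisfies*

$$\big|\langle2-2\cos\varphi_{ij}\rangle-9\sigma^2R_{ij}\big|\le C\sigma^{2+2\alpha},$$

*where $C$ and $\alpha$ are independent of $m$, $i$ and $j$.*

The spectral gap of this grid tends to zero like $N^{-2/3}$. Nevertheless, sensors of a fixed small noise level keep arbitrarily distant agents aligned to within a root-mean-square angle $O(\sigma)$.

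## VI. Conclusion

In this paper, we analyzed the Gram–Schmidt orientation estimator on fixed rooted digraphs under independent isotropic white noise. To first order in the noise index, each of the $n(n-1)/2$ rotational degrees of freedom contributes the variance of a scalar consensus system. The constants in the remainder do not depend on the graph or on the admissible initial state. For bounded-degree, unit-weight undirected graphs with a common noise level, uniform accuracy at small noise is equivalent to bounded effective resistance.

The result concerns time-averaged errors of the estimated frames. It does not determine the error when $\eta$ is large, and it does not cover constant measurement biases or the position errors of the closed-loop formation. The exponent $\alpha$ has not been optimized.
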